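# The Expected Time to Degree of a Conjunctive Curriculum: PSPACE-Completeness and an Approximation Scheme at Fixed Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study degree planning when a course can be failed and must then be repeated. Prerequisites are conjunctive, all courses are mandatory and carry equal credit, and a term holds at most $\kappa$ courses, where $\kappa$ is fixed. Without failures, the shortest plan can be found in polynomial time by recent results on precedence scheduling. We prove that for every $\kappa\ge3$ and every fixed rational pass probability $p\in(0,1)$, deciding whether the optimal expected time to degree meets a given bound is PSPACE-complete, even if no prerequisite chain contains three courses. We then give a polynomial-time approximation scheme for every fixed $\kappa$, arbitrary prerequisite orders, and course-specific pass probabilities bounded below by a positive constant. Its guarantee holds against the best fully adaptive policy. The scheme rests on a structural theorem under the same assumptions: it is nearly optimal to fix a sequence of constant-size blocks of courses in advance and to adapt only inside the current block. Both results also hold for preemptive expected-makespan scheduling of exponential jobs under precedence constraints, the hardness for identical rates on three or more machines and the scheme for rates of bounded ratio on any fixed number of machines.

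## 1 Introduction

Curricular analytics measures the structure of a program in order to explain how long students take to finish it (Heileman et al., 2018). Much of that structure matters because students fail courses. A course that blocks many others is harmless when it is passed at the first attempt, and costly when it is not.

Turaev, John and Awad (2026) placed degree planning on a formal footing. They found that 88 percent of the prerequisite-bearing courses in their corpus are conjunctive, identified the per-term capacity as the constraint that governs time to degree, and left open the complexity of the realistic regime in which that capacity is a small constant. For equal credits this is unit-job precedence scheduling on a fixed number of machines, which is now known to be polynomial (OpenAI, 2026; Jansen, 2026).

These results assume that every course is passed. Once failure is possible, a plan becomes a *policy* that chooses each term's courses in the light of earlier results. The resulting problem is the discrete-time form of a stochastic scheduling problem that goes back to Chandy and Reynolds (1975). For general precedence orders on a fixed number of machines, we know of no earlier determination of its complexity, and of no guarantee better than the factor $2-1/\kappa$ of list scheduling (Graham, 1966).

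We address both questions for conjunctive, mandatory, equal-credit curricula of fixed capacity $\kappa$. There are four contributions.

1. We prove that the expected time to degree is PSPACE-complete for every $\kappa\ge3$ and every common rational pass probability $p\in(0,1)$, already at height two (Theorem 1). Choosing an optimal first term is PSPACE-hard as well (Corollary 1).
2. We prove that adaptivity is only needed locally. If pass probabilities are bounded below by a constant, some fixed sequence of blocks of at most $K$ courses is within a factor $1+O(1/\sqrt{\log K})$ of the best policy (Theorem 2).
3. We extend the method of OpenAI and Jansen to constant-size blocks that contain prerequisite relations and carry a general cost, provided that the cost does not rise when an element is replaced by an isolated one (Theorem 3).
4. We obtain a deterministic polynomial-time approximation scheme for course-specific pass probabilities bounded below by a constant (Theorem 4).

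Section 2 places these results among earlier ones. Sections 3 and 4 give the notation and the model. Section 5 proves hardness, Section 6 the structural theorem, and Sections 7 and 8 the algorithmic results. Section 9 records what remains open.

## 2 Related work

**Planning with prerequisites.** Turaev et al. (2026) observe that permitting repetition does not affect their deterministic objectives. Here repetition is imposed by chance. Han et al. (2026) study a learner who attempts one concept at a time, and show that random failures can then be eliminated exactly. Theorem 1 shows that failures change the complexity once three courses can be attempted together.

**Stochastic scheduling under precedence.** For identically distributed exponential jobs, highest-level-first is optimal for in-trees on two machines (Chandy and Reynolds, 1975) and asymptotically optimal for in-trees on more machines (Papadimitriou and Tsitsiklis, 1987). Coffman and Liu (1992) treat special out-forests. Hwang (2026) gives a quasi-polynomial scheme against adaptive policies for the total completion time of Bernoulli jobs without precedence. Our scheme allows every precedence order.

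**Hardness of stochastic scheduling.** Papadimitriou (1985) proved PSPACE-hardness for a richer problem, with alternative precedence constraints and only a subset of mandatory jobs. Hagstrom (1988) proved #P-hardness for stochastic project networks, and Moseley et al. (2026) for completion-time objectives on parallel machines. Our reduction uses ordinary precedence, identical jobs that are all mandatory, and three machines.

**Deterministic scheduling on few machines.** Section 6 borrows the distinction between pinned jobs and flexible jobs of small height from Levey and Rothvoss (2016) and Li (2021). It combines this with the sample-compression argument of Littlestone and Warmuth (1986). The exchange step in Section 7 originates with Dolev and Warmuth (1984) and was developed by Nederlof et al. (2025). Dynamic programming over sets of bounded description is due to OpenAI (2026). We take the exchange into a boundary slot, and the counting of successor witnesses, from Jansen (2026). Their theorems concern antichain slots and do not cover our blocks, so we give a complete proof.

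## 3 Preliminaries: notation and standard facts

### 3.1 Orders and ordered partitions

Subsets of a finite strict order $(V,\prec)$ carry the induced order. We call $u$ a *predecessor* of $v$, and $v$ a *successor* of $u$, whenever $u\prec v$. A *down-set* is closed under predecessors and an *up-set* under successors. A set is *convex* if it contains every element lying between two of its members. Its *height* is the number of elements in its longest chain.

An *ordered partition* of $X$ is a partition into *blocks* $(B_1,\dots,B_r)$ such that $u\in B_i$, $v\in B_j$ and $u\prec v$ imply $i\le j$. Comparable elements may share a block. Empty blocks are allowed and can be discarded.

### 3.2 Probability

**Proposition 1 (Concentration; Hoeffding, 1963; Azuma, 1967).** *Let $D_1,\dots,D_\tau\in[0,\omega]$ be adapted random variables, each with conditional expectation at most $a$ given the past. For $\Delta>0$,*
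$$\Pr\Big[\sum_t D_t\ge a\tau+\Delta\Big]\le\exp\big(-2\Delta^2/(\omega^2\tau)\big).$$

We also use a consequence of the orthogonality of martingale increments. If a martingale starts at a constant, has increments at most $\omega$ in absolute value, and stops at time $T$, then its final value has variance at most $\omega^2\,\mathbb E T$.

**Proposition 2 (Optimality equation; Bertsekas and Tsitsiklis, 1991).** *In a finite Markov decision process in which every policy terminates almost surely, the optimal expected total costs are the unique solution of the Bellman equation. Choosing a minimizing action in each state gives an optimal policy, which is deterministic and stationary.*

### 3.3 The reference problem

**Proposition 3 (Stockmeyer and Meyer, 1973).** *Deciding the truth of a fully quantified Boolean formula with a 3-CNF matrix is PSPACE-complete.*

## 4 The model

**Definition 1 (Curriculum with failures).** A *curriculum with failures* consists of an order $(V,\prec)$ on $n$ courses, a capacity $\kappa$, and a rational *pass probability* $p_v\in(0,1]$ for each course. The *workload* of $X\subseteq V$ is $w(X)=\sum_{v\in X}1/p_v$.

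**Definition 2 (Policies and expected time).** The *state* is the set $U$ of courses not yet passed. Its minimal elements are *available*. In each term a *policy* attempts a nonempty set $A$ of at most $\kappa$ available courses, and a random subset $\mathrm{pass}(A)$ leaves $U$. Given $A$, this subset is independent of the past. We consider two laws.

- In the *independent model*, each $v\in A$ is passed independently with probability $p_v$.
- In the *race model*, all $p_v\le1/\kappa$. At most one course is passed, and it is $v$ with probability $p_v$.

For $X\subseteq V$, let $e(X)$ be the least expected number of terms needed to pass the curriculum induced on $X$. The *expected time to degree* is $e(V)$.

Thus $e(\emptyset)=0$, and for nonempty $U$,
$$e(U)=\min_A\big\{1+\mathbb E\,e(U\setminus\mathrm{pass}(A))\big\}.\tag{1}$$

**Remark 1 (Exponential jobs).** Consider preemptive scheduling on $\kappa$ identical machines, with independent exponential durations of rates $\lambda_v$. Put $\Lambda=\kappa\max_v\lambda_v$ and $p_v=\lambda_v/\Lambda$. The optimality equation for the expected makespan is (1) in the race model, with values divided by $\Lambda$. Every result below is proved for both models, and hence also for this problem.

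In both models, the law of the results in a subset of $A$ does not depend on what else is attempted. The number of attempts spent on $v$ is geometric with mean $1/p_v$.

**Lemma 1 (Basic properties).**

- (a) *If $X\subseteq Y$, then $e(X)\le e(Y)\le e(X)+w(Y\setminus X)$.*
- (b) *$w(X)/\kappa\le e(X)\le w(X)$.*
- (c) *If $(B_1,\dots,B_r)$ is an ordered partition of $X$, then $e(X)\le\sum_i e(B_i)$.*
- (d) *Adding available courses to an optimal action, within the capacity, keeps it optimal.*

*Proof.* A policy for $Y$ can be run on $X$ by simulating the missing courses, which gives the first inequality of (a). For the second, follow an optimal policy for $X$, but whenever a course of $Y\setminus X$ is available, pause and attempt it until it is passed. When no such course is available, every minimal remaining course of $X$ is available in $Y$. The pauses have expected total length $w(Y\setminus X)$.

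For (b), the expected number of attempts is $w(X)$, and each term has between one and $\kappa$ attempts. For (c), complete the blocks in turn. Part (d) follows from (1) and (a). ∎

A policy is *full* if it always attempts as many courses as it can. By (d), some optimal policy is deterministic, stationary and full.

## 5 Failure makes time hard

**Problem 1 (Expected-Time-to-Degree).** Given a curriculum with failures and a rational number $B$, decide whether $e(V)\le B$.

**Theorem 1 (Failure makes time hard).** *Fix $\kappa\ge3$ and a rational $p\in(0,1)$, with $p\le1/\kappa$ in the race model. Problem 1 is PSPACE-complete for curricula of capacity $\kappa$ and height two in which every pass probability equals $p$.*

Throughout this section, constants may depend on $\kappa$ and $p$. We picture the attempted courses as occupying *seats* $1,\dots,\kappa$. In each term a random set of seats *succeeds*, and the courses in those seats are passed. The law of this set is symmetric in the seats, and every singleton has positive probability. Let $\gamma>0$ be the smallest positive probability of any set of seats.

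### 5.1 From an elimination game to a curriculum

**Definition 3 (Elimination game).** We are given a set $X$ of $N\ge\kappa$ mutually incomparable courses, a label $\mathrm{lab}(S)\in\{1,\dots,J\}$ for each $(\kappa-1)$-subset $S$ of $X$, and prices $c_1,\dots,c_J$. While at least $\kappa$ courses remain, the player attempts exactly $\kappa$ of them. If the set $S$ left at the end has exactly $\kappa-1$ elements, the player pays $c_{\mathrm{lab}(S)}$. Otherwise nothing is paid. The least expected payment is denoted $\mathrm{val}$.

**Lemma 2 (Realizing steep prices).** *Given $X$, the labels and a rational $\theta\in(0,1)$, one can construct a curriculum $V\supseteq X$ of height two and positive rationals $e_0,c_1,\dots,c_J$ such that $c_{i+1}\le\theta c_i$ for all $i<J$ and*
$$\mathrm{val}\le e(V)-e_0\le\mathrm{val}+c_J.$$
*The time is polynomial in $N$, $J$ and the encoding length of $\theta$. Moreover, every full policy for $V$ begins by playing the game, and its expected time is at least $e_0$ plus its expected payment.*

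*Proof.* *A benchmark.* Let $a_k$ be the optimal expected time for $k$ incomparable courses, and let $\xi_j$ be the number of successes in seats $1,\dots,j$. The *loss* of a term with $k$ courses remaining and $j$ attempted is
$$\delta(k,j)=1+\mathbb E\,a_{k-\xi_j}-a_k.$$
By (1) and Lemma 1, we have $0\le\delta(k,j)\le1$ and $\delta(k,\min(k,\kappa))=0$. By telescoping, the expected time of any policy on any $n$ courses is $a_n$ plus its expected total loss. We take $e_0=a_n$.

For $k\le\kappa$, the number $a_k$ is the expected time until each of $k$ given seats has succeeded, so $a_k>a_{k-1}$. For $k>\kappa$, subtracting the equations for $a_k$ and $a_{k-1}$ expresses $a_k-a_{k-1}$ as a convex combination of earlier differences. All differences are therefore at least a positive constant. Hence there is a constant $\delta_0>0$ such that
$$\delta(k,\kappa-1)=\mathbb E\,[a_{k-\xi_{\kappa-1}}-a_{k-\xi_\kappa}]\ge\delta_0\qquad(k\ge\kappa).$$

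*Construction.* For each $(\kappa-1)$-set $S\subseteq X$, add $M\cdot\mathrm{lab}(S)$ *buffer courses*, each with prerequisite set $X\setminus S$. For each $(\kappa-2)$-set $S'\subseteq X$, add $R$ *reserve courses*, each with prerequisite set $X\setminus S'$.

Let $\rho<1$ be the probability that a given seat alone succeeds, conditional on some seat succeeding. Let $\pi$ be the probability that at least one of $\kappa-1$ given seats succeeds. Choose $M$ with $\rho^M\le\theta\delta_0$. Then choose a multiple $R>MJ$ of $\kappa$ with
$$\kappa(1-p)^{R/\kappa-1}/p\le\delta_0\rho^{MJ}.$$
Both can be taken polynomially bounded. Define
$$c_i=\rho^{Mi}\,\delta(n-N+\kappa-1-Mi,\ \kappa-1)/\pi.$$
The first argument of $\delta$ is at least $\kappa$, so $c_{i+1}\le\theta c_i$.

*Lower bound.* No added course is available while $\kappa$ or more courses of $X$ remain, so a full policy plays the game. Suppose that it ends with a $(\kappa-1)$-set $S$ of label $i$. While $S$ is intact, only $S$ and its own buffer are available.

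Until that buffer is empty, some seat holds a buffer course. With probability at least $\rho$, the next change of state passes that course alone. Thus the buffer is exhausted with $S$ intact with probability at least $\rho^{Mi}$. The policy then attempts only $S$, for an expected $1/\pi$ terms. Its expected loss is at least $c_i$.

*Upper bound.* Play the game optimally. Afterwards, attempt all remaining courses of $X$ in every term, and fill as many other seats as possible. If the game ends with a $(\kappa-1)$-set $S$, the expected loss while $S$ is intact is exactly $c_{\mathrm{lab}(S)}$.

As soon as at most $\kappa-2$ courses of $X$ remain, an untouched reserve of $R$ courses is available. A later term has positive loss only if at least $R/\kappa-1$ further terms have elapsed and a course of $X$ still remains. The expected number of such terms is at most $\kappa(1-p)^{R/\kappa-1}/p\le c_J$. ∎

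### 5.2 From a formula to an elimination game

Turn a quantified 3-CNF formula into a sequence of *moves*, each with at most three *options*. First the players $\exists$ and $\forall$ set the variables in the quantified order. Then $\exists$ selects a literal in each clause. A selected literal *conflicts* with the variable value that falsifies it. The formula is true exactly when $\exists$ can ensure that no two chosen options conflict.

Call these moves *real*. Insert a *dummy* move between each two consecutive real moves. It belongs to $\exists$ and has one option, which conflicts with nothing. Append more dummies if necessary, so that the number of moves is $L\ge\kappa$.

Move $\ell$ is represented by a *group* $X_\ell$ of courses. A group of $\forall$ has one course for each of its two options. A group of $\exists$ has $Q$ courses for each option. Let $X$ be the union of the groups, so that $N\le3QL$. Put $\alpha=\gamma^{(2\kappa+1)L}$, and choose a multiple $Q\ge2\kappa$ of $\kappa$, with $Q=O(L)$, such that
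$$N(1-p)^{Q/\kappa-1}\le\alpha/10.\tag{2}$$

A group is *live* in a set if the set contains at least two of its courses. Define
$$\mathrm{lab}(S)=\begin{cases}\ell&\text{if }X_\ell\text{ is the first group live in }S,\\ L+1&\text{if no group is live and }S\text{ contains two conflicting options},\\ L+2&\text{otherwise.}\end{cases}$$
Apply Lemma 2 with $J=L+2$ and $\theta=\min\{\gamma^{2N}/2,\ \alpha/10\}$.

The first $L$ prices will force the player to reduce the groups to at most one course each, in order. The surviving courses record the moves, and the price $c_{L+1}$ tests them for a conflict.

The *baseline payment* is the payment with $c_{L+1}$ and $c_{L+2}$ replaced by zero. An action is *greedy* if it fills the seats in order from the live groups, in increasing order of index, and uses other courses only if seats are left over. Under greedy play, the evolution of the total number of courses and of the sizes of the live groups does not depend on which greedy actions are used. Let $\beta(U)$ be the expected baseline payment of greedy play from $U$.

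**Lemma 3 (Greedy play is forced).** *Let $|U|\ge\kappa$, let $A$ be an action, and put $U'=U\setminus\mathrm{pass}(A)$. Then $\mathbb E\beta(U')\ge\beta(U)$. If $U$ meets every group and $A$ is not greedy, then*
$$\mathbb E\beta(U')\ge\beta(U)+\gamma^Nc_L/2.$$

*Proof.* Equality holds for greedy $A$. Otherwise, let $X_\ell$ be the first live group from which $A$ takes a different number of courses than a greedy action does. That number is necessarily smaller.

Compare two plays from $U$ with the same successful seats in every term. The first is greedy. The second uses $A$ once, seated with its live groups first and in order, and is greedy afterwards. The plays always have the same total number of courses, and their live groups of index below $\ell$ evolve identically.

Let $r$ and $r'$ be the sizes of group $\ell$ in the two plays. As long as $r\ge2$, we have $r'\ge r$. Indeed, if earlier groups leave $h$ seats free, the first play gives the initial $\min(r,h)$ of them to group $\ell$. The second gives it an initial segment of length at most $\min(r',h)$, and so passes at most $r'-r$ more of its courses.

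Consequently, if the first play ends with a label at most $\ell$, the second ends with the same label. In every other case the first play has baseline payment at most $\theta c_\ell$. Put
$$E=\sum_{i\le\ell}\max\{|U\cap X_i|-1,\,0\}.$$
If $|U|-E<\kappa-1$, every $(\kappa-1)$-subset of $U$ has label at most $\ell$, so the two payments are always equal.

Suppose instead that $|U|-E\ge\kappa-1$. Consider the following outcomes, with one successful seat per term.

1. A seat succeeds that the first play gives to group $\ell$ and the second does not.
2. Seat 1 succeeds until no group of index at most $\ell$ is live in the first play.
3. Seat $\kappa$ succeeds until the game ends.

The first two stages take $E$ terms together, so the game lasts long enough for them. They leave exactly two courses of group $\ell$ in the second play. These then occupy seats 1 and 2, and they survive the third stage because $\kappa\ge3$. Thus, with probability at least $\gamma^N$, the second play has label $\ell$ and the first has a larger label. The expected difference is at least $(\gamma^N-\theta)c_\ell\ge\gamma^Nc_L/2$.

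If $U$ meets every group, then $|U|-E\ge L\ge\kappa$, so this last case applies. ∎

**Lemma 4 (The gap).** *If the formula is true, then $e(V)-e_0-\beta(X)\le0.3\,\alpha c_{L+1}$. If it is false, then $e(V)-e_0-\beta(X)\ge\alpha c_{L+1}$.*

*Proof.* *True formulas.* Play greedily. When a group of $\forall$ ceases to be live, interpret its remaining course as the chosen option, choosing arbitrarily if none remains. When a real group of $\exists$ first receives a seat, choose its option by a winning strategy if the earlier real moves are determined, and arbitrarily otherwise. Within that group, always seat the courses of unchosen options first.

By (2), except with probability $\alpha/10$, no course of $X$ is failed $Q/\kappa-1$ times. Assume this event.

When a real group other than the first receives its first seat, the preceding dummy group has fewer than $\kappa$ courses left. That dummy has therefore held a seat in at least $Q/\kappa-1$ terms. In each of them, every earlier live group was seated completely. No earlier real group can still be live, so the winning strategy is followed.

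Also, no course of an unchosen option remains when its group ceases to be live. Such a course would have been failed in each of the at least $Q/\kappa$ terms in which the $Q$ chosen courses were passed.

The survivors therefore have no conflict, and label $L+1$ does not occur. Hence
$$\mathrm{val}\le\beta(X)+\alpha c_{L+1}/10+c_{L+2}.$$
The claim follows from Lemma 2 and $c_{L+2}\le\alpha c_{L+1}/10$.

*False formulas.* Consider any deterministic stationary policy for the game. By Lemma 3, $\beta$ evaluated along the play is a submartingale, so the expected baseline payment is at least $\beta(X)$.

Every reachable state is reached with probability at least $\gamma^N$. If the policy is not greedy at some reachable state that meets every group, its expected payment is therefore at least
$$\beta(X)+\gamma^{2N}c_L/2\ge\beta(X)+c_{L+1}.$$

Assume now that it is greedy at all such states. Suppose the groups before $\ell$ have one course each and the others are untouched. While group $\ell$ has at least $2\kappa$ courses, it holds all the seats. Play thus reaches, almost surely, a state in which it has between $2$ and $2\kappa-1$ courses and the other groups are unchanged.

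Designate one of those courses. If the move belongs to $\forall$, designate the winning reply to the earlier survivors. While the group is live, at least two of its courses are seated, and one of them is not designated. With probability at least $\gamma^{2\kappa}$, its undesignated courses are passed one at a time and nothing else is passed.

After this has happened for all groups, the $L$ survivors contain a conflicting pair. Some seat always holds a course outside that pair. With probability at least $\gamma^L$, the game ends in a $(\kappa-1)$-set containing the pair. Label $L+1$ thus has probability at least $\alpha$. In both cases the expected payment is at least $\beta(X)+\alpha c_{L+1}$, and Lemma 2 applies. ∎

*Proof of Theorem 1.* For hardness, use the bound $B=e_0+\beta(X)+\alpha c_{L+1}/2$. It remains to compute $\beta(X)$. Under greedy play, all groups after the $\kappa$-th live group are untouched. The number of remaining courses, with the indices and sizes of the first $\kappa$ live groups, therefore defines a Markov chain with polynomially many states. Its expected payment can be computed exactly in polynomial time.

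For membership, eliminate the outcome in which nothing is passed from each action in (1). This expresses $e(U)$ through values on proper subsets of $U$. There are polynomially many rational coefficients, so they have a common denominator $\Pi$ of polynomial length. By induction, $\Pi^{|U|}e(U)$ is an integer. Depth-first evaluation uses polynomial space. ∎

**Corollary 1 (Advising is hard).** *Under the assumptions of Theorem 1, finding an optimal first term in curricula of height at most two is PSPACE-hard under polynomial-time Turing reductions.*

*Proof.* Given a quantified formula $\Phi$, convert
$$\exists y\,[(y\wedge\Phi)\vee(\neg y\wedge\neg\Phi)]$$
to prenex 3-CNF form with $y$ first, and apply the construction. This formula is true. Exactly one value of $y$ wins, and that value decides $\Phi$.

By the bounds in the proof of Lemma 4, every optimal full deterministic stationary policy is greedy at reachable states that meet every group. Stop such a policy when $X_1$ first has fewer than $2\kappa$ courses. If a course of the losing option remains, we can designate it in that proof, and label $L+1$ has conditional probability at least $\alpha$. Such a course therefore remains with probability at most $0.3$.

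Until the stopping time, the state is determined up to isomorphism by the numbers of courses left for the two options. Query an optimal first term for each pair of counts, and make it full by Lemma 1(d). We can then compute the distribution at the stopping time. The winning option is the one that is alone present with probability above one half. ∎

## 6 Adaptivity is local

In this section and in Section 8, the pass probabilities may differ but are all at least a fixed $\mu>0$. Hidden constants depend only on $\kappa$ and $\mu$. Put $\omega=\kappa/\mu$.

**Theorem 2 (Fixed blocks are nearly optimal).** *Suppose that all $p_v\ge\mu$. For every $K\ge2$, there is an ordered partition of $V$ into blocks of at most $K$ courses such that*
$$\sum_i e(B_i)\le\big(1+O(1/\sqrt{\log K})\big)\,e(V).$$

We will read the blocks off one run of an optimal policy. The difficulty is that the courses passed during an interval are selected by the results of that run. They could take longer when attempted afresh. We show that their constrained part has a description too short to benefit from this selection, and that the rest can be moved out of its way.

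### 6.1 Two estimates

**Lemma 5 (Luck is rare).** *Fix a policy and a window of $\tau$ consecutive terms. Let $B$ be the set of courses passed in the window, and let $\Delta>0$. Each of the following events has probability at most $\exp(-2\Delta^2/(\omega^2\tau))$:*

- (a) *$w(B)>\kappa\tau+\Delta$;*
- (b) *$C\subseteq B$, where $C$ is any fixed set with $e(C)>\tau+\Delta$.*

*Proof.* The workload passed in a term lies in $[0,\omega]$ and has conditional expectation at most $\kappa$. Proposition 1 gives (a).

Let $U_t$ be the state after term $t$, and put $D_t=e(C\cap U_{t-1})-e(C\cap U_t)$. By Lemma 1(a), $D_t\in[0,\omega]$. The attempted courses of $C$, if any, form a legal action for $C\cap U_{t-1}$. By (1), the conditional expectation of $D_t$ is at most one. If $C\subseteq B$, the $D_t$ sum to $e(C)$ over the window, so Proposition 1 gives (b). ∎

Under an optimal policy for $C$, the elapsed time plus $e$ of the remaining set is a martingale until completion, with increments bounded by $\omega$. Its completion time $T_C$ therefore satisfies
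$$\operatorname{Var}T_C\le\omega^2e(C)=O(|C|).\tag{3}$$

**Lemma 6 (Shallow courses fill spare seats).** *Let $C$ and $F$ be disjoint, with no element of one comparable to an element of the other. Suppose that $F$ has height at most $h$, and let $N=|C\cup F|$. Then*
$$e(C\cup F)\le\max\{e(C),\ w(C\cup F)/\kappa\}+O\big(\sqrt N+h\log(N+1)\big).$$

*Proof.* Run an optimal policy on $C$, and fill as many spare seats as possible with available courses of $F$. Let $S$ be the total number of attempts, and let $G$ be the largest number spent on one course.

While $F$ is unfinished, a term with an empty seat attempts all available courses of $F$. There are at most $hG$ such terms, since each of the $h$ levels of $F$ can be the lowest remaining level in at most $G$ of them. The completion time is thus at most $\max\{T_C,S/\kappa\}+hG$.

Geometric tails give $\mathbb EG=O(\log(N+1))$. Attempts made minus workload passed is a martingale with increments bounded by $\omega$. Hence $S$ has mean $w(C\cup F)$ and variance $O(N)$. The expected maximum of two random variables is at most the larger mean plus both standard deviations. Together with (3), this proves the lemma. ∎

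### 6.2 Extracting the blocks

**Lemma 7 (One round of splitting).** *If $n\ge2$, then $V$ has an ordered partition into blocks of at most $\sqrt n$ courses with $\sum_i e(B_i)\le e(V)+O(n/\sqrt{\log n})$.*

*Proof.* For bounded $n$, singleton blocks suffice. Assume that $n$ is large, and put
$$g=\lfloor\sqrt{\log n}\rfloor,\qquad s=\lceil n^{1/8}\rceil,\qquad \tau_j=s^2g^j\quad(0\le j\le g).$$
Each $\tau_j$ is $n^{1/4+o(1)}$.

*Choosing a run.* Run an optimal policy. For each $j$, divide time into consecutive windows of length $\tau_j$, and call the set passed in one window a *$j$-cell*. Cells are convex. The *core* of a cell consists of its courses that have at least $s$ predecessors and at least $s$ successors in the cell.

We claim that some run ends within $e(V)+n/g$ terms and satisfies, for every $j$ and every $j$-cell $B$,
$$w(B)\le\kappa\tau_j+\tau_j/g,\qquad e(\mathrm{core}(B))\le\tau_j+\tau_j/g.\tag{4}$$
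The length condition fails with probability $O(g^2/n)$, by (3). Only $O(n)$ windows meet the permitted period. In each, the first inequality fails with probability $\exp(-\Omega(\tau_j/g^2))$, by Lemma 5(a).

For the second inequality, note that $|B|\le\kappa\tau_j$. Sample $\sigma=\lceil\kappa\tau_j\ln(3n)/s\rceil$ elements of a nonempty cell $B$ independently and uniformly. A given subset of size at least $s$ is missed with probability at most $1/(3n)$. Some $S\subseteq B$ of size at most $\sigma$ therefore contains a predecessor and a successor of every core course. It follows that
$$\mathrm{core}(B)\subseteq\mathrm{hull}(S):=\{v:\ x\prec v\prec y\text{ for some }x,y\in S\}\subseteq B.$$
There are at most $(n+1)^\sigma=\exp(O(\tau_j\log^2n/s))$ possible sets $S\subseteq V$, and their hulls do not depend on the run. By Lemma 5(b), a fixed hull with $e>\tau_j+\tau_j/g$ lies in $B$ with probability $\exp(-\Omega(\tau_j/g^2))$. Since $g^2\log^2n=o(s)$, a union bound over hulls and windows proves the claim. Fix such a run.

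*Choosing a scale.* The union of the cores of the $j$-cells grows with $j$. For some $j<g$, at most $n/g$ courses enter this union between $j$ and $j+1$. Call them *exceptional* and set them aside. Write $\tau=\tau_j$.

*Rearranging a cell.* Consider a $(j+1)$-cell $X$, made up of the $j$-cells $B_1,\dots,B_g$. Its non-exceptional courses fall into three disjoint classes:

- the union of the sets $C_i=\mathrm{core}(B_i)$;
- the set $F$ of courses with fewer than $s$ predecessors in $X$;
- the set $G$ of courses outside $F$ with fewer than $s$ successors in $X$.

Within $X$, the set $F$ is a down-set and $G$ is an up-set. Both have height at most $s$. We move $F$ earlier and $G$ later, while nearly preserving the workload at each position.

List $F$ in order of passing. For $v\in F$, let $\mathrm{pos}(v)$ be the workload of this list up to and including $v$. Define $\mathrm{pos}$ on $G$ from a separate list in the same way. For $0\le i\le g$, let $\phi_i$ and $\psi_i$ be the workloads of $F$ and $G$ in $B_1\cup\dots\cup B_i$. With $d=2\kappa\tau$, define, for $1\le i\le g$,
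$$F_i=\{v\in F:\phi_{i-1}<\mathrm{pos}(v)-d\le\phi_i\},\qquad G_i=\{v\in G:\psi_{i-1}<\mathrm{pos}(v)+d\le\psi_i\}.$$
Let $F_0$ and $G_{g+1}$ be the rest of $F$ and $G$. Both have workload $O(\tau)$. The new blocks, numbered from $0$ to $g+1$, are
$$F_0,\quad C_1\cup F_1\cup G_1,\quad\dots,\quad C_g\cup F_g\cup G_g,\quad G_{g+1}.$$

By (4), $d\ge w(B_i)$ for every $i$. Each course of $F$ thus moves to a strictly smaller index, and each course of $G$ to a strictly larger one. The order within each class is preserved.

If $u\prec v$ belong to different classes, then $u\notin G$ and $v\notin F$, and at least one of $u\in F$ and $v\in G$ holds. So $u$ lands in a strictly earlier block than $v$. The new blocks therefore form an ordered partition, and $C_i,F_i,G_i$ are mutually incomparable.

We have $w(F_i)\le\phi_i-\phi_{i-1}+1/\mu$, and likewise for $G_i$. Lemma 6 and (4) now give
$$e(C_i\cup F_i\cup G_i)\le\tau+O(\tau/g+\sqrt\tau+s\log n)=\tau+O(\tau/g).$$
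The blocks of $X$ cost at most $g\tau+O(\tau)=(1+O(1/g))\tau_{j+1}$ in total. Concatenating over the windows that meet the run gives a total cost of at most $e(V)+O(n/g)$. Every block has $O(\tau)\le\sqrt n/2$ courses.

*Restoring the exceptional courses.* Put each exceptional course into the last block containing one of its non-exceptional predecessors, or into the first block if it has none. By transitivity, the result is an ordered partition. By Lemma 1(a), its cost rises by $O(n/g)$.

If a block now has more than $\sqrt n$ courses, at least half of them are exceptional. Split each such block into singletons in topological order, at a further total cost of $O(n/g)$. ∎

*Proof of Theorem 2.* Apply Lemma 7 repeatedly to every block with more than $K$ courses. When a block of size $N$ is split, charge $O(1/\sqrt{\log N})$ to each of its courses. Along the blocks containing a given course, $\log N$ at least halves at every step. The charges to that course therefore sum to $O(1/\sqrt{\log K})$. Finally, $n\le\kappa\,e(V)$ by Lemma 1(b). ∎

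## 7 The best sequence of blocks is computable

This section is deterministic and concerns an arbitrary finite order $P$.

**Definition 4 (Monotonicity under isolation).** A function $f$ on the nonempty subsets of $P$ of size at most $K$ is *monotone under isolation* if
$$f\big((Z\setminus\{z\})\cup\{x\}\big)\le f(Z)$$
whenever $z\in Z$, $x\notin Z$, and $x$ is incomparable to every element of $Z\setminus\{z\}$.

**Theorem 3 (Optimal block sequences).** *Let $f$ be monotone under isolation. Among the ordered partitions of $P$ into nonempty blocks of size at most $K$, one minimizing $\sum_i f(Z_i)$ can be found with $(|P|+2)^{O(K)}$ arithmetic operations and evaluations of $f$.*

### 7.1 The dynamic program

Number the elements $1,\dots,|P|$ in topological order. Adjoin a least element $\hat0$ and a greatest element $\hat1$. For a set $A$, let $A^+$ consist of the elements of $P\setminus A$ with a predecessor in $A$. Define $A^-$ in the same way with successors.

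A *span* is a set $A^+\cap B^-$, where $A,B\subseteq P\cup\{\hat0,\hat1\}$ are convex and have at most $K$ elements each. For such sets, $A^+$ is an up-set and $B^-$ is a down-set of $P$, so spans are convex. The set $P$ is a span.

A *cone* is a set $\{x\in P:x\prec y,\ x\le h\}$, where $y\in P\cup\{\hat1\}$ and $0\le h\le|P|$. Here $\le$ compares numbers. Cones are down-sets. Deleting the highest-numbered element of a cone leaves a cone.

Let $\mathcal F$ be the family of all sets
$$(R\cap H\cap Y^+)\setminus(Z\cup Z^+),\tag{5}$$
where $R$ is a span, $H$ is a union of at most $2K$ cones, and $Y,Z\subseteq P\cup\{\hat0\}$ have at most $K$ elements each. This family has size $(|P|+2)^{O(K)}$. It contains the empty set and every span.

Set $\mathrm{dp}(\emptyset)=0$. For the other $W\in\mathcal F$, in order of size, compute
$$\mathrm{dp}(W)=\min_Z\big\{\mathrm{dp}(W_1)+f(Z)+\mathrm{dp}(W_2)\big\},\qquad W_2=W\cap Z^+,\quad W_1=W\setminus(Z\cup W_2).\tag{6}$$
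The minimum ranges over the nonempty $Z\subseteq W$ of size at most $K$ for which $W_1,W_2\in\mathcal F$ and $(W_1,Z,W_2)$ is an ordered partition. An empty minimum is $+\infty$.

Every finite entry comes with an ordered partition of that cost. To prove Theorem 3, we show by induction on $|R|$ that $\mathrm{dp}(R)$ is optimal for every span $R$.

### 7.2 Traces of an optimal partition

Let $R=A^+\cap B^-$ be a nonempty span. For an optimal partition $(Z_1,\dots,Z_r)$ of $R$, put $Z_0=A$ and $Z_{r+1}=\emptyset$. Write $t(x)$ for the block index of $x\in R$, and put $W(a,b)=\bigcup_{a<i<b}Z_i$.

Below, $\mathcal H$ and $\mathcal H'$ are lists of at most $2K$ cones, with unions $H$ and $H'$. A list *supports* $y$ if one of its cones contains all predecessors of $y$ in $P$. Every element of $H$ is supported by $\mathcal H$.

A *node* is a triple $(a,b,\mathcal H)$ with $0\le a<b\le r+1$, such that $W(a,b)\subseteq H$ and $\mathcal H$ supports every element of $Z_b$. The *root* is $(0,r+1,(P))$.

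A *pivot* for a node is a pair $(z,\mathcal H')$, with $z\in R$ and $a<t(z)\le b$, such that

- (P1) $z\in H\setminus H'$ and $W(a,b)\setminus\{z\}\subseteq H'\subseteq H$;
- (P2) $\mathcal H'$ supports every element of $Z_b\cup\{z\}$.

The pivot creates the child $(a,t(z),\mathcal H')$. If $t(z)<b$, it also creates the right child $(t(z),b,\mathcal H')$. By (P1) and (P2), the children are nodes. Moreover,
$$z\text{ has no successor in }W(a,b)\cup Z_b,\tag{7}$$
because $\mathcal H'$ supports every element of that set and $z\notin H'$.

**Lemma 8 (Pivots exist).** *Every node with $W(a,b)\not\subseteq Z_b^-$ has a pivot.*

*Proof.* Freeze at most $K$ cones that together support $Z_b$. Repeatedly delete the highest-numbered element of a nonempty unfrozen cone. Stop as soon as an element $z$ of $W(a,b)$ disappears from the union.

If the unfrozen cones become empty first, discard them. For each $y\in Z_b$, add the cone of all predecessors of $y$. The union does not change, and there are at most $2K$ cones. Freeze the new cones, unfreeze the old ones, and continue.

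The process stops because the new cones do not cover $W(a,b)$. At that point (P1) holds. The frozen cones support $Z_b$, and the cone that has just lost $z$ supports $z$. ∎

A *trace* consists of an optimal partition of $R$ and an initial part of a depth-first traversal from the root, in which left children come first. Each visited node is either given a pivot or *closed*. Closing is allowed only if $W(a,b)\subseteq Z_b^-$.

The *signature* of a trace lists, in visiting order, the number $t(z)$ for a pivot and $0$ for a closed node. There are finitely many traces, since $H$ shrinks strictly along every branch. Choose one whose signature is lexicographically largest, counting a proper extension as larger than its prefix. By Lemma 8, its traversal is complete.

**Lemma 9 (Exchange).** *In this trace, let $(z,\mathcal H')$ be the pivot of a node $(a,b,\mathcal H)$, and put $t=t(z)$. Every $x\in R\cap H'$ with $t<t(x)\le b$ belongs to $Z_t^+$.*

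*Proof.* Suppose not, and take the lowest-numbered counterexample $x$. It has no predecessor in $Z_t$. It also has none in $Z_{t+1},\dots,Z_{t(x)}$. Such a predecessor would belong to the down-set $H'$, hence to $Z_t^+$ by the choice of $x$, and this would put $x$ in $Z_t^+$.

Exchange $x$ and $z$. By the preceding paragraph and (7), the result is an ordered partition. Each moved element is incomparable to the rest of its new block. Neither block cost rises, so the new partition is optimal.

The trace up to and including the current pivot remains valid for this partition, as we now check.

- An earlier node that is not an ancestor has right endpoint at most $a$. None of its blocks changes.
- At a proper ancestor, the union of the pivot's list contains $H$. It therefore contains $x$ and $z$, but not that ancestor's pivot element. The pivot element does not move, and (P1) and (P2) hold wherever $x$ and $z$ are placed.
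- At the current node, $x\in H'$ and $\mathcal H'$ supports $z$. So (P1) and (P2) still hold.

The earlier entries of the signature are unchanged, and the current entry has increased. This contradicts the choice of trace. ∎

*Proof of Theorem 3.* We first show that at every node, for $i\in\{a,b\}$,
$$\{x\in R\cap H:t(x)>i\}=R\cap H\cap Z_i^+.\tag{8}$$
The right side is always contained in the left. Equality holds at the root. A child inherits equality for its parent's endpoints, because $H'\subseteq H$.

It remains to consider a new endpoint $t=t(z)<b$. Let $x\in R\cap H'$ with $t(x)>t$. If $t(x)\le b$, apply Lemma 9. If $t(x)>b$, then (8) at $b$ gives a predecessor $y\in Z_b$ of $x$. Since $H'$ is a down-set, $y\in H'$. Lemma 9 gives $y\in Z_t^+$, and so $x\in Z_t^+$. This proves (8).

It follows that
$$W(a,b)=(R\cap H\cap Z_a^+)\setminus(Z_b\cup Z_b^+)\in\mathcal F$$
at every node. At a pivot with $t<b$, it also follows that $W(t,b)=W(a,b)\cap Z_t^+$. The corresponding split is therefore considered in (6). A pivot with $t=b$ leaves $W(a,b)$ unchanged.

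Now take a closed node with $W(a,b)\ne\emptyset$. Then $b\le r$ and $W(a,b)\subseteq Z_a^+\cap Z_b^-$. Conversely, $Z_a^+\subseteq A^+$ and $Z_b^-\subseteq B^-$. Any element of $Z_a^+\cap Z_b^-$ thus belongs to $R$, and its block index lies strictly between $a$ and $b$. Hence $W(a,b)=Z_a^+\cap Z_b^-$.

The blocks of an ordered partition of a convex set are convex. So this set is a span, and it is smaller than $R$ because it omits $Z_b$. By induction,
$$\mathrm{dp}(W(a,b))\le\sum_{a<i<b}f(Z_i)$$
at every closed node. By (6), the inequality propagates to the root. Thus $\mathrm{dp}(R)$ is optimal. Taking $R=P$ proves the theorem. ∎

## 8 An approximation scheme for expected time

When pass probabilities differ, exchanging two courses changes the workloads of their blocks. We restore monotonicity under isolation by cutting the courses into pieces of nearly equal workload.

**Theorem 4 (Approximation scheme).** *Fix $\kappa$ and $\mu>0$. Given $\varepsilon\in(0,1)$ and a curriculum with failures of capacity $\kappa$ in which all $p_v\ge\mu$, a deterministic algorithm finds a policy with expected time at most $(1+\varepsilon)e(V)$. The policy completes a fixed sequence of blocks, each of size $2^{O(1/\varepsilon^2)}$. On inputs of length $I$, the running time is $I^{2^{O(1/\varepsilon^2)}}$.*

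*Proof.* Let $q$ be a positive integer, and put $K=2^{cq^2}$ for a sufficiently large constant integer $c$. If $n\le K$, solve (1) exactly. Assume $n>K$.

*The relaxation.* Replace each course $v$ by a chain of $\lceil q/p_v\rceil$ *pieces*. For distinct courses, all pieces of $u$ precede all pieces of $v$ exactly when $u\prec v$. Call the resulting order $P$, and put $K'=2K\lceil q/\mu\rceil$.

For a set $Z$ of at most $K'$ pieces, consider the courses that have a piece in $Z$. Let $\mathrm{tied}(Z)$ consist of those that are comparable to another such course. Define
$$f(Z)=\max\Big\{e(\mathrm{tied}(Z)),\ \frac{|Z|}{q\kappa}\Big\}+\frac Kq.$$
This can be evaluated by solving (1) on at most $K'$ courses.

Replacing a piece by one incomparable to all the others preserves $|Z|$ and cannot add a course to $\mathrm{tied}(Z)$. By Lemma 1(a), $f$ is monotone under isolation. Theorem 3 finds an optimal ordered partition $(Z_1,\dots,Z_r)$ of $P$ with block size at most $K'$.

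*Its cost.* Take the partition of Theorem 2. Merge consecutive blocks so that all have at most $2K$ courses and all but the last have at least $K$. By Lemma 1(c), the cost does not rise. There are at most $2n/K$ blocks.

The pieces of such a block $B$ number at most $K'$, and also at most $(q+1)w(B)$. By Lemma 1(a) and (b), their $f$-cost is at most $(1+1/q)e(B)+K/q$. Hence
$$\sum_i f(Z_i)\le(1+O(1/q))\,e(V)+2n/q=(1+O(1/q))\,e(V).\tag{9}$$

*Rounding.* Let each course independently choose one of its pieces uniformly at random. Put the course in $B_i$ if that piece lies in $Z_i$. Every outcome is an ordered partition of $V$ into blocks of at most $K'$ courses.

Each course of $B_i\setminus\mathrm{tied}(Z_i)$ is incomparable to all other courses of $B_i$. Lemma 6 with $h=1$ gives
$$e(B_i)\le\max\{e(\mathrm{tied}(Z_i)),\ w(B_i)/\kappa\}+O(\sqrt{K'}).$$
The workload $w(B_i)$ has mean at most $|Z_i|/q$ and variance $O(K')$. Therefore
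$$\mathbb E\,e(B_i)\le f(Z_i)-K/q+O(\sqrt{Kq})\le f(Z_i),$$
by the choice of $c$.

Each $e(B_i)$ depends on at most $K'$ of the random choices. Its conditional expectations can thus be computed exactly by enumeration. Fixing the choices one at a time yields an ordered partition with $\sum_i e(B_i)\le\sum_i f(Z_i)$.

The policy completes these blocks in order, using an optimal policy from (1) inside each. Its expected time is $\sum_i e(B_i)$. By (9), a suitable $q=O(1/\varepsilon)$ gives the guarantee. Then $K'=2^{O(1/\varepsilon^2)}$, and the running time follows from Theorem 3. ∎

**Remark 2 (Interpretation).** Theorems 1 and 4 concern different scales of accuracy. Exact optimality can depend on exponentially unlikely runs of failures, and preparing for them encodes a quantified formula. To within any fixed relative error, an adviser can publish a sequence of blocks at admission and revise only the student's choices within the current block.

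## 9 Conclusion

For conjunctive, mandatory, equal-credit curricula of fixed capacity $\kappa\ge3$, any fixed rational failure probability strictly between zero and one takes time to degree from polynomial time to PSPACE-completeness (Theorem 1). At every fixed capacity, with pass probabilities bounded below by a constant, long-range adaptivity is nevertheless worth an arbitrarily small fraction of the optimum (Theorem 2), and a nearly optimal policy can be found in polynomial time (Theorem 4). By Remark 1, the corresponding statements hold for preemptive scheduling of exponential jobs, with identical rates for the hardness and rates of bounded ratio for the other two.

Three questions remain. We have not determined the exact complexity at capacity two. The gap in our reduction is exponentially small, so it does not exclude a fully polynomial scheme, and the exponent of our scheme is too large for practical use. Finally, we do not know whether the lower bound on the pass probabilities can be removed.
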